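\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Os}{O^{*}}
\newcommand{\hx}{\hat\xi}

\title{Global Convergence of Adam-Type Methods at Every Learning Rate\\ for Over-parameterized Homogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam and RMSProp forget old gradients, so their effective step size grows back as the loss decreases. For large learning rates this obstructs convergence on least squares, and global guarantees for wide networks have therefore assumed a small learning rate. We remove this assumption for the full-batch ``norm'' versions of Adam and RMSProp, and for clipped gradient descent. On sufficiently wide two-layer networks with smooth neurons that are homogeneous of degree greater than one in a block of parameters, such as SwiGLU networks, these methods converge \emph{to a global minimum of the squared loss for every constant learning rate}. The width is independent of the target error. For a fixed type of neuron and any fixed multiple of the stability threshold, the width and the running time are polynomial in the sample size and the inverse least eigenvalue of the Gram matrix. The result holds outside the lazy regime: RMSProp provably fails on the linearized network, and clipped gradient descent provably changes the Gram matrix by a constant factor. It follows from one theorem about all bounded step-size sequences that take steps of bounded length.
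\end{abstract}

\section{Introduction}

The main promise of adaptive gradient methods is that their hyper-parameters need little tuning. Wu, Du and Ward \cite{wdw} turned this promise into a theorem for over-parameterized networks. They designed a variant of AdaGrad, called AdaLoss, and showed that for any hyper-parameters it drives the training loss of a sufficiently wide two-layer network to zero. The effective step size of AdaLoss only decreases. Unless the loss is already small, it falls below the stability threshold of gradient descent, which is of order $1/\norm{H^\infty}$ for a data-dependent Gram matrix $H^\infty$. Throughout training the network stays close to its linearization.

The methods that have replaced AdaGrad in practice lack this monotonicity. RMSProp and Adam \cite{rmsprop,adam} divide the learning rate $\eta$ by $b+\sqrt{v_k}$, where $b$ is a small constant and $v_k$ is a \emph{moving} average of squared gradients. If the loss tends to zero, the effective step size returns to $\eta/b$, which is typically far above the threshold. Gradient clipping has the same defect, since it switches off near a minimum. These methods can oscillate forever even on a quadratic \cite{bock,fong}, so no argument by linearization can make them robust. We ask:
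\begin{center}
\emph{Can over-parameterization make Adam-type methods converge for every learning rate?}
\end{center}
We show that it can, for methods that use one step size for all parameters, as in \cite{wdw}. When the optimizer does not settle on a step size that is stable for the network, its oscillations change the network until they die out.

\paragraph{Our Results}
We study two-layer networks whose neurons are smooth and homogeneous of degree $\ell>1$ in a block of their parameters. The data are arbitrary, provided $H^\infty$ is nonsingular.
\begin{itemize}
\item We consider gradient descent with momentum and \emph{any} bounded sequence of step sizes $\eta_k$ that produces steps of bounded length. On a network of sufficiently large width $m$, we prove $\sum_k\eta_kL(W(k))=O(m)$, where $L$ is the training loss (Theorem~\ref{thm:main}). The step sizes may exceed the stability threshold by any fixed factor, forever.
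\item As a consequence, the norm versions of Adam and RMSProp converge to a global minimizer for all $\eta,b>0$ and $\beta_1^2<\beta_2<1$, with no learning rate decay. So does clipped gradient descent, for every learning rate and clipping level (Theorem~\ref{thm:adam}). To our knowledge, this is the first guarantee of zero squared loss for such methods on general data with no upper limit on the learning rate.
\item The effect is nonlinear. Above the threshold, RMSProp fails on the linearized network from almost every starting point (Proposition~\ref{prop:linear}). On the network itself, clipped gradient descent ends at a Gram matrix of norm at most $2/\eta$, and the bound $O(m)$ is attained (Theorem~\ref{thm:flat}).
\end{itemize}

\paragraph{Challenges and Our Techniques}
There are two difficulties. The loss is not monotone and, for general step sizes, follows no recognizable pattern. Moreover, the neurons travel a distance of order one, so the Gram matrix cannot be controlled by its initial value.

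We split the motion of each neuron into a small oscillation and a slow drift. The oscillation is odd in the sign of the neuron's output, while the drift is even. Hence neurons of both signs are transported by one common map, and their contributions to the output keep cancelling. By Euler's identity the drift acts as weight decay: it lowers the squared norm of the homogeneous block in proportion to the accumulated loss. A squared norm cannot become negative, so the accumulated loss is finite. We then bound the length of the drift by the accumulated loss, with a constant that \emph{does not involve the least eigenvalue of the Gram matrix}. This makes the transport map bi-Lipschitz, which keeps the Gram matrix nonsingular and closes the induction.

\subsection{Related Work}
\paragraph{Global Convergence of Neural Networks}
Gradient descent with a small step size trains wide networks to zero loss \cite{du,allen}. For adaptive methods see \cite{wdw,adaloss}, and for a regularized form of clipping see \cite{tucat}. The closest result for Adam is due to Gao \cite{gao}. It gives a linear rate for coordinate-wise Adam, also with mini-batches, when the damping $b$ is large and $\eta/b$ is small. All of these proofs keep the Gram matrix near its initial value. Our result concerns scalar step sizes and has a slower rate, but places no restriction on $\eta/b$. Mean-field analyses \cite{cb,petit} allow large movement, and show that gradient flow is globally optimal if it converges. From \cite{cb} we take the idea that transport by a homeomorphism preserves the diversity of the neurons.

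\paragraph{Adaptive Gradient Methods and Large Learning Rates}
AdaGrad \cite{duchi,mcmahan} is provably robust in its norm version \cite{wwb,xww}. Constant-step Adam and RMSProp instead oscillate at an edge of stability \cite{cohen,fong,loh}. That such oscillations push the iterates toward flatter minima is known. Arora, Li and Panigrahi \cite{alp} derive a limiting flow for normalized gradient descent near a manifold of minimizers that is assumed to be non-degenerate, and central flows \cite{central} model the effect for RMSProp. Our drift is a discrete relative of these flows. We prove non-degeneracy from random initialization, control the dynamics for all time, and do not need the oscillation to align with the top eigenvector.

The decrease of the weight norm at large step sizes underlies the catapult mechanism \cite{lewk,meltzer}. There it is proved for a bounded window of step sizes, up to at most twice the threshold. For the logistic loss, convergence at large step sizes is known \cite{wbty}, but there the curvature vanishes together with the loss. Finally, we handle momentum by a variable-step form of the usual virtual iterate \cite{ghadimi}.

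\section{Problem Setup}

\paragraph{Notations}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\Ball_r$ for the closed ball of radius $r$ about the origin of $\R^p$.

\paragraph{Problem Setup}
We are given data $(x_i,y_i)\in\R^d\times\R$, $i=1,\dots,n$, with $\norm{x_i}=1$ and $|y_i|\le1$. A neuron is a function $h(w,x)$ of a parameter $w\in\R^p$ and an input $x$. For $W=(w_1,\dots,w_m)\in\R^{mp}$, the network and the loss are
\[
f(W,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,h(w_r,x),\qquad
L(W)=\frac12\sum_{i=1}^n\bigl(f(W,x_i)-y_i\bigr)^2 .
\]
The signs $a_r\in\{-1,1\}$ are uniform and fixed, the initial parameters $w_r(0)$ have law $\nu$, and all of these are independent. Derivatives of $h$ are taken in $w$.

\begin{asmp}[Neuron]\label{as:h}
There are an orthogonal projection $P$ of $\R^p$ and a number $\ell>1$ such that:
\begin{enumerate}
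\item[(a)] $h(tPw+(I-P)w,x)=t^\ell h(w,x)$ for all $t>0$.
\item[(b)] Either $h$ is real-analytic on $\R^p\times\R^d$, or $P=I$ and $h,\nabla h,\nabla^2h$ are bounded and Lipschitz in $w$ on bounded sets, uniformly in unit vectors $x$.
\item[(c)] For every $r$ there is $C_r$ such that $\norm{(I-P)\nabla^2h(w,x)\nabla h(w,x')}\le C_r(1+\norm w)$ whenever $\norm{Pw}\le r$ and $x,x'$ are unit vectors.
\end{enumerate}
\end{asmp}

Here are three examples. In the first two, $\sigma$ is any analytic non-polynomial activation with bounded $\sigma'$ and $\sigma''$, such as SiLU, GELU, softplus or $\tanh$.
\begin{itemize}
\item \emph{Gated units}, including SwiGLU and GEGLU \cite{shazeer}: $h=c\,(v^\top x)\,\sigma(z^\top x)$ with $w=(c,v,z)$. Here $P$ selects $(c,v)$ and $\ell=2$.
\item \emph{Ordinary units with a gain and an output weight}: $h=c\,c'\sigma(z^\top x)$. Here $P$ selects $(c,c')$ and $\ell=2$.
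\item \emph{Powers of ReLU}: $h=\max(w^\top x,0)^\ell$ with $\ell\ge3$ and $P=I$.
\end{itemize}
In the first two examples all layers are trained, and $a_r$ can be absorbed into $c$ if $\nu$ is symmetric in $c$.

\begin{asmp}[Initialization]\label{as:nu}
The law $\nu$ is supported in $\Ball_R$, and $\nu(A)\ge c_0\operatorname{vol}(A)$ for all Borel sets $A\subset\Ball_{r_0}$, for some $R,r_0,c_0>0$.
\end{asmp}
Uniform and truncated Gaussian initializations of any scale qualify.

\begin{defn}
The Gram matrix is $H_{ij}(W)=\frac1m\sum_r\nabla h(w_r,x_i)^\top\nabla h(w_r,x_j)$, and $H^\infty=\mathbb E\,H(W(0))$.
\end{defn}

\begin{asmp}[Data]\label{as:data}
$\lambda_0:=\lambda_{\min}(H^\infty)>0$. We set $\kappa=2+n/\lambda_0$.
\end{asmp}
In the three examples this holds whenever no two inputs are parallel, because non-polynomial ridge functions with pairwise non-parallel directions are linearly independent.

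\section{Warm up: Failure on the Linearized Network}

Algorithm~\ref{alg} is Adam with a scalar second moment. We call the case $\beta_1=0$ RMSProp-Norm.

\begin{algorithm}[ht]
\caption{Adam-Norm}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $W(0)$, $\eta>0$, $b>0$, and $\beta_1\ge0$, $\beta_2<1$ with $\beta_1^2<\beta_2$. Set $M(-1)=0$, $v_{-1}=0$.
\FOR{$k=0,1,2,\dots$}
\STATE $M(k)=\beta_1M(k-1)+(1-\beta_1)\nabla L(W(k))$
\STATE $v_k=\beta_2v_{k-1}+(1-\beta_2)\norm{\nabla L(W(k))}^2$
\STATE $\eta_k=\eta\,(1-\beta_1^{k+1})^{-1}\bigl(b+\sqrt{v_k/(1-\beta_2^{k+1})}\bigr)^{-1}$
\STATE $W(k+1)=W(k)-\eta_kM(k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We first record what the linearized network would predict.

\begin{prop}\label{prop:linear}
Run RMSProp-Norm on a linear model with Gram matrix $H\succ0$. If $\eta/b>2/\norm H$, then for Lebesgue-almost every initial residual the loss does not tend to zero.
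\end{prop}

\begin{proof}
The residual $z_k\in\R^n$ satisfies $z_{k+1}=(I-\eta_kH)z_k$, and the squared gradient norm is $z_k^\top Hz_k$. Along a ray $z_0=sz$, $s>0$, all $v_k$ are positive, so each $\eta_k$ is an analytic function of $s$. It tends to $\eta/b\ne1/\norm H$ as $s\to0$. Thus only countably many points of the ray have $\eta_k=1/\norm H$ for some $k$. Consequently, for almost every $z_0$, the component of $z_k$ along a top eigenvector never vanishes. If $z_k\to0$, then $\eta_k\to\eta/b$ and this component eventually increases in modulus, a contradiction.
\end{proof}

\section{Adaptive Methods for Over-parameterized Homogeneous Networks}

Our analysis uses very little about the step-size rule. Fix $\beta\in[0,1)$ and consider
\begin{equation}\label{eq:run}
M(k)=\beta M(k-1)+(1-\beta)\nabla L(W(k)),\qquad W(k+1)=W(k)-\eta_kM(k),
\end{equation}
with $M(-1)=0$. Call such a run \emph{$(\rho,D)$-bounded} if for all $k$
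\[
0\le\eta_k\le\rho/n\qquad\text{and}\qquad\norm{W(k+1)-W(k)}\le D .
\]
The step sizes may depend on the data and the trajectory in any way.

\begin{thm}[All Bounded Step-Size Rules]\label{thm:main}
Under Assumptions~\ref{as:h}--\ref{as:data}, fix $\beta\in[0,1)$ and $\rho>0$. There is a constant $C$, depending only on $(h,\nu,\beta,\rho)$, with the following property. Let $D>0$, $\delta\in(0,1)$ and
\begin{equation}\label{eq:width}
m\ge(\kappa/\delta)^C(1+D^2).
\end{equation}
Then with probability at least $1-\delta$ over the initialization, every $(\rho,D)$-bounded run satisfies
\begin{equation}\label{eq:budget}
\sum_{k=0}^\infty\eta_kL(W(k))\le\frac{m}{2(1-\beta)}\Bigl(\frac{R^2}{2(\ell-1)}+1\Bigr),
\end{equation}
and, for all $k$,
\begin{equation}\label{eq:uniform}
L(W(k))\le n\kappa^C(\delta^{-1}+D^2),\qquad n\kappa^{-C}I\preceq H(W(k))\preceq CnI .
\end{equation}
If also $\inf_k\eta_k>0$, then $W(k)$ converges to a point $W(\infty)$ with $L(W(\infty))=0$.
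\end{thm}

The right side of \eqref{eq:budget} depends neither on the data nor on $\rho$. \emph{Clipped gradient descent} with learning rate $\eta$ and level $c$ is the run \eqref{eq:run} with $\beta=0$ and $\eta_k=\eta\min\{1,c/\norm{\nabla L(W(k))}\}$.

\begin{thm}[Convergence at Every Learning Rate]\label{thm:adam}
Under Assumptions~\ref{as:h}--\ref{as:data}, run Adam-Norm with any admissible hyper-parameters. Suppose that \eqref{eq:width} holds with
\[
\beta=\beta_1,\qquad \rho\ge\frac{n\eta}{(1-\beta_1)b},\qquad D=\frac{\eta}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}} .
\]
Then with probability at least $1-\delta$ the iterates converge to a global minimizer with zero loss. Moreover, for every $\varepsilon>0$ we have $L(W(k))\le\varepsilon$ for all but at most
\[
\frac{\kappa^{C'}\,m\,\bigl(b+n(\delta^{-1/2}+D)\bigr)}{\eta\,\varepsilon}
\]
iterations, where $C'$ depends only on $(h,\nu,\beta,\rho)$. Clipped gradient descent also converges to a global minimizer with probability at least $1-\delta$, for any $\eta,c>0$, if \eqref{eq:width} holds with $\beta=0$, $\rho\ge n\eta$ and $D=\eta c$.
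\end{thm}

\begin{proof}
Write $g_j=\nabla L(W(j))$. For Adam-Norm, $\eta_k\le\rho/n$. By Cauchy--Schwarz,
\[
\frac{\norm{M(k)}}{1-\beta_1^{k+1}}\le\sum_{j\le k}\beta_1^{k-j}\norm{g_j}\le\Bigl(\frac{v_k}{(1-\beta_2)(1-\beta_1^2/\beta_2)}\Bigr)^{1/2},
\]
so the run is $(\rho,D)$-bounded. By \eqref{eq:uniform} and $\norm{g_k}^2\le2\norm{H(W(k))}L(W(k))$, the number $\bar g=\sup_k\norm{g_k}$ is at most $n\kappa^{O(1)}(\delta^{-1/2}+D)$. Since $\eta_k\ge\eta/(b+\bar g)$, both claims follow from Theorem~\ref{thm:main}. Clipped gradient descent is $(\rho,\eta c)$-bounded and has $\eta_k\ge\eta\min\{1,c/\bar g\}$.
\end{proof}

\begin{rem}
Up to a constant, $\rho$ is the factor by which the step size may exceed the threshold $2/\norm{H^\infty}$. Indeed, $\norm{H^\infty}=O(n)$ always. In our three examples the kernel is continuous and positive on the diagonal, and a fixed fraction of the inputs lies in some small spherical cap, so also $\norm{H^\infty}=\Omega(n)$. The constants depend only on $(h,\nu)$. Thus, for a fixed neuron, every fixed multiple of the threshold is allowed at a width polynomial in $n$ and $1/\lambda_0$.
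\end{rem}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We argue by induction on the iteration. The three central lemmas are proved in Section~\ref{sec:ingr} and the perturbation estimates in Appendix~\ref{app:pert}.

\paragraph{Rescaling}
Let $\phi(w)=n^{-1/2}(h(w,x_i))_{i\le n}$, and let $V(w)$ be the $p\times n$ matrix with columns $\nabla\phi_i(w)$. For $v,q\in\R^n$ put
\[
B(w)[v,q]=\Bigl(\sum_iv_i\nabla^2\phi_i(w)\Bigr)V(w)q,\qquad G(w)=V(w)^\top(\ell I-P)V(w).
\]
On any ball, $\phi$, $V$, $\nabla^2\phi$, $B$ and $G$ are bounded and Lipschitz in operator norm, with constants independent of $n$ and of the data. Differentiating Euler's identity $(Pw)^\top\nabla\phi_i=\ell\phi_i$ gives $\nabla^2\phi_i\,Pw=(\ell I-P)\nabla\phi_i$. Since $\ell I-P$ is invertible, this yields
\begin{equation}\label{eq:euler}
(Pw)^\top B(w)[v,q]=v^\top G(w)q,\qquad V(0)=0 .
\end{equation}

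We drop the neuron index, write $\av{\cdot}$ for the average over $r=1,\dots,m$, and set $|z|=\av{\norm z^2}^{1/2}$. Define
\[
e_k=\av{a\phi(w(k))}-\frac{y}{\sqrt{mn}},\qquad K_k=\av{V(w(k))^\top V(w(k))},\qquad t_k=n\eta_k,\qquad\gamma=\frac D{\sqrt m}.
\]
Then $L(W(k))=\frac{mn}2\norm{e_k}^2$ and $H(W(k))=nK_k$. With $\mu=M/n$, the run becomes
\[
\mu(k)=\beta\mu(k-1)+(1-\beta)\,aV(w(k))e_k,\qquad w(k+1)=w(k)-t_k\mu(k),
\]
where $0\le t_k\le\rho$ and $t_k|\mu(k)|\le\gamma$.

\paragraph{Removing the Momentum}
Fix a run. Let $q_k=\beta q_{k-1}+(1-\beta)e_k$ with $q_{-1}=0$, and let
\[
\hat t_k=(1-\beta)\sum_{j\ge k}\beta^{j-k}t_j,\qquad c_k=\frac{\beta\hat t_k}{1-\beta}.
\]
These numbers involve future step sizes. This is harmless, because the argument is deterministic once the initialization is fixed. They satisfy
\begin{equation}\label{eq:that}
(1-\beta)t_k\le\hat t_k\le\rho,\qquad\beta^{k-j}\hat t_k\le\hat t_j\quad(j\le k),\qquad t_k+c_{k+1}=\frac{\hat t_k}{1-\beta}.
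\end{equation}
As long as the matrices $K_k$ are invertible, define
\[
\xi_k=K_k^{-1}e_k,\qquad\hx_k=\xi_k-c_kq_{k-1},\qquad\hat w(k)=w(k)-c_k\mu(k-1).
\]
Define the \emph{defect} $\zeta_k$ by the first identity below. The other two follow from \eqref{eq:that}:
\begin{equation}\label{eq:incr}
\xi_{k+1}-\xi_k=-t_kq_k+\zeta_k,\quad
\hx_{k+1}-\hx_k=-\hat t_ke_k+\zeta_k,\quad
\hat w(k+1)-\hat w(k)=-\hat t_k\,aV(w(k))e_k .
\end{equation}
For a linear model the defect would be zero.

\paragraph{The Drift}
Define maps $\Psi_k:\Ball_R\to\R^p$ by
\begin{equation}\label{eq:drift}
\Psi_0=\mathrm{id},\qquad\Psi_{k+1}=\Psi_k+t_kB(\Psi_k)[\hx_{k+1},q_k].
\end{equation}
The same map will approximate the neurons of both signs. Put
\[
\psi_r(k)=\Psi_k(w_r(0)),\qquad s_k=t_k\norm{q_k}\norm{\hx_{k+1}},\qquad\tau_N=\sum_{k<N}\hat t_k\norm{e_k}^2 .
\]
Thus $\sum s_k$ measures the length of the drift, and $\tau_N$ is the accumulated loss.

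\paragraph{Constants}
We fix constants in the following order. Let
\[
T=\frac{R^2}{2(\ell-1)}+1,\qquad S=\frac{2\rho T}{(1-\sqrt\beta)^2}+2,\qquad R'=(2R+2)e^{C_1S},\qquad\Lambda=e^{2C_2S}.
\]
Here $C_1$ is the constant of Assumption~\ref{as:h}(c) for the radius $R+1$, and $C_2$ is a Lipschitz constant of $B$ on $\Ball_{R'}$. By Lemma~\ref{lem:small} we can choose $\lambda=\kappa^{-C_3}$ with
\begin{equation}\label{eq:lambda}
c_0\Lambda^{-p}\int_{\Ball_{r_0/\Lambda}}V(w)^\top V(w)\,dw\succeq3\lambda I .
\end{equation}
From now on $C$ and $O(\cdot)$ involve constants that depend only on $(h,\nu,\beta,\rho)$, and $\Os(z)$ denotes a quantity of norm at most $\kappa^Cz$. In particular $1/\lambda=\Os(1)$.

Last, let $\alpha=\kappa^{-C_4}$ with $C_4$ large. No constant in the lemmas depends on $C_4$, so each of the finitely many terms $\Os(\alpha^c)$, $c>0$, below is as small as we need. We take the exponent in \eqref{eq:width} so large that $m^{-1/2}\le\alpha$, $\gamma\le\alpha^2$, and Lemma~\ref{lem:init} gives the following with probability at least $1-\delta$. First, $\norm{e_0}\le C/\sqrt{m\delta}\le\alpha$. Second, for \emph{every} vector- or matrix-valued function $F$ on $\Ball_R$ that is bounded by $1$ and $1$-Lipschitz,
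\begin{equation}\label{eq:lln}
\norm{\av{aF(w(0))}}\le\alpha,\qquad\Bigl\|\av{F(w(0))}-\int F\,d\nu\Bigr\|\le\alpha .
\end{equation}
We work on this event, which does not depend on the run. The induction hypothesis is as follows.

\begin{condition}\label{cond}
At iteration $N$ we have $\tau_N\le T$ and $\sum_{k<N}s_k\le S$, and for all $k\le N$ and all $r$,
\[
w_r(k)\in\Ball_{R'},\quad\Psi_k(\Ball_R)\subset\Ball_{R'},\quad K_k\succeq\lambda I,\quad\norm{e_k}\le\alpha,\quad\norm{w_r(k)-\psi_r(k)}\le\alpha^{1/2}.
\]
\end{condition}

The next five lemmas assume Condition~\ref{cond} at iteration $N$ and improve its bounds.

\begin{lem}[Weight Decay]\label{lem:decay}
$\tau_N\le T-\frac12$, and $\Psi_k(\Ball_R)\subset\Ball_{R'-1}$ for $k\le N$.
\end{lem}

\begin{lem}[Length of the Drift]\label{lem:length}
$\sum_{k<N}s_k\le2\rho\tau_N/(1-\sqrt\beta)^2+\Os(\alpha^{1/2})\le S-1$.
\end{lem}

\begin{lem}[Gram Matrix]\label{lem:gram}
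$K_k\succeq2\lambda I$ for $k\le N$.
\end{lem}

\begin{lem}[Tracking]\label{lem:track}
$\norm{w_r(k)-\psi_r(k)}=\Os(\alpha^{3/4})$ for $k\le N$ and all $r$.
\end{lem}

\begin{lem}[Residual]\label{lem:res}
If $w_r(N+1)\in\Ball_{R'}$ for all $r$, then $\norm{e_{N+1}}\le\max\{\norm{e_N},C\gamma/\sqrt\lambda\}$.
\end{lem}

\paragraph{Closing the Induction}
Condition~\ref{cond} holds at $N=0$, since \eqref{eq:lambda} and \eqref{eq:lln} give $K_0\succeq(3\lambda-C\alpha)I$. Suppose that it holds at $N$. Then $\mu(N)$ and $q_N$ are $O(\alpha)$, so each neuron moves by $O(\alpha)$ in the next step. By Lemma~\ref{lem:decay} it stays in $\Ball_{R'}$. By Lemma~\ref{lem:gram}, $K_{N+1}\succeq(2\lambda-C\alpha)I\succeq\lambda I$. By Lemma~\ref{lem:res}, $\norm{e_{N+1}}\le\alpha$. Hence $\hx_{N+1}=\Os(\alpha)$, and $s_N$, $\Psi_{N+1}-\Psi_N$ and $\tau_{N+1}-\tau_N$ are all $\Os(\alpha^2)$. Lemmas~\ref{lem:decay}, \ref{lem:length} and \ref{lem:track} now give the remaining bounds at $N+1$.

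So the condition holds for every $N$. By \eqref{eq:that},
\[
\sum_k\eta_kL(W(k))=\frac m2\sum_kt_k\norm{e_k}^2\le\frac{mT}{2(1-\beta)},
\]
which is \eqref{eq:budget}. Lemma~\ref{lem:res} gives $\norm{e_k}\le\max\{\norm{e_0},C\gamma/\sqrt\lambda\}$ for all $k$. Together with $\lambda I\preceq K_k\preceq CI$, this proves \eqref{eq:uniform}.

If $\inf_k\eta_k>0$, then $e_k\to0$ by \eqref{eq:budget}, and so $\mu(k)\to0$ and $\hx_k\to0$. Equation \eqref{eq:slow} in the appendix shows that $\hat w(k)-aV(w(k))\hx_k$ has summable increments. Therefore $w(k)$ converges, and the limit has zero loss. \qed

\subsubsection{Ingredients of Proof}\label{sec:ingr}

Assume Condition~\ref{cond} at iteration $N$. We use Lemmas~\ref{lem:basic} and \ref{lem:defect}, whose proofs rely on no other lemma. With $E_k=\sum_{j\le k}\beta^{k-j}\norm{e_j}=O(\alpha)$, they give, for $k<N$,
\begin{equation}\label{eq:facts}
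\xi_k,\ \xi_{k+1},\ \hx_k,\ \hx_{k+1}=\Os(E_k),\qquad
\sum_{k<N}\hat t_kE_k^2\le\frac{\tau_N}{(1-\sqrt\beta)^2},\qquad
\sum_{k<N}\norm{\zeta_k}=\Os(1).
\end{equation}
They also show that $w(k)$ and $\Psi_k$ have increments $O(\hat t_kE_k)$, and that $s_k=\Os(\alpha^2)$.

The following summation by parts replaces any description of the oscillation.

\begin{lem}\label{lem:parts}
Let $A_0,\dots,A_N$ be symmetric matrices with $A_k=O(1)$ and $A_{k+1}-A_k=O(\hat t_kE_k)$. For $N'\le N$, the sum $\Sigma=\sum_{k<N'}t_k\hx_{k+1}^\top A_kq_k$ satisfies
\begin{enumerate}
\item[(a)] $\Sigma=-\sum_{k<N'}\hat t_ke_k^\top A_k\xi_k+\Os(\alpha)$;
\item[(b)] $\Sigma\le\Os(\alpha)$, if every $A_k$ is positive semidefinite.
\end{enumerate}
\end{lem}

\begin{proof}
Let $u_k$ denote either $\xi_k$ or $\hx_k$. By \eqref{eq:facts},
\begin{equation}\label{eq:tele}
\sum_{k<N'}\bigl(u_{k+1}^\top A_k\xi_{k+1}-u_k^\top A_k\xi_k\bigr)
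=\bigl[u_k^\top A_k\xi_k\bigr]_{0}^{N'}-\sum_{k<N'}u_{k+1}^\top(A_{k+1}-A_k)\xi_{k+1}=\Os(\alpha),
\end{equation}
because the terms of the last sum are $\Os(\hat t_kE_k^3)$. By \eqref{eq:incr},
\[
\hx_{k+1}^\top A_k\xi_{k+1}-\hx_k^\top A_k\xi_k
=\hx_{k+1}^\top A_k(-t_kq_k+\zeta_k)+(-\hat t_ke_k+\zeta_k)^\top A_k\xi_k .
\]
The terms containing $\zeta_k$ sum to $\Os(\alpha)$, which proves (a). If $A_k\succeq0$, then
\begin{align*}
t_k\hx_{k+1}^\top A_kq_k
&=-\xi_{k+1}^\top A_k(\xi_{k+1}-\xi_k-\zeta_k)-t_kc_{k+1}\,q_k^\top A_kq_k\\
&\le-\tfrac12\bigl(\xi_{k+1}^\top A_k\xi_{k+1}-\xi_k^\top A_k\xi_k\bigr)+\xi_{k+1}^\top A_k\zeta_k ,
\end{align*}
and (b) follows from \eqref{eq:tele}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
By \eqref{eq:euler} and \eqref{eq:drift}, at every point of $\Ball_R$,
\begin{equation}\label{eq:norm}
\norm{P\Psi_{k+1}}^2-\norm{P\Psi_k}^2=2t_k\hx_{k+1}^\top G(\Psi_k)q_k+O(s_k^2).
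\end{equation}
Lemma~\ref{lem:parts}(b) with $A_k=G(\Psi_k)$ gives $\norm{P\Psi_k}^2\le R^2+\Os(\alpha)\le(R+1)^2$ for $k\le N$. Let $Y_k=R+2+\norm{(I-P)\Psi_k}$, so that $1+\norm{\Psi_k}\le Y_k$. Assumption~\ref{as:h}(c) gives $Y_{k+1}\le(1+C_1s_k)Y_k$. Hence $Y_k\le(2R+2)e^{C_1S}=R'$, which is the second claim.

Now evaluate \eqref{eq:norm} at $w_r(0)$, average over $r$, and sum over $k<N$. Replacing $G(\psi(k))$ by $G(w(k))$ costs $O(\alpha^{1/2}S)$. Moreover
\[
\av{G(w(k))}=(\ell-1)K_k+\av{V(w(k))^\top(I-P)V(w(k))}.
\]
Apply Lemma~\ref{lem:parts}(a) to $K_k$, noting that $e_k^\top K_k\xi_k=\norm{e_k}^2$. Apply part (b) to the second matrix, which is positive semidefinite. We obtain
\[
0\le\av{\norm{P\psi(N)}^2}\le R^2-2(\ell-1)\tau_N+\Os(\alpha^{1/2}),
\]
and so $\tau_N\le T-\frac12$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:length}]
The obvious bound $\norm{\xi_k}\le\norm{e_k}/\lambda$ would be circular here, since $\lambda$ was chosen after $S$. We use the potential $Q_k=\hx_k^\top K_k^{-1}\hx_k$ instead. Since $K_{k+1}^{-1}-K_k^{-1}=\Os(\hat t_kE_k)$, equation \eqref{eq:incr} gives
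\[
Q_{k+1}-Q_k=-\hat t_k(\hx_{k+1}+\hx_k)^\top\xi_k+\Os\bigl(\alpha\norm{\zeta_k}+\alpha\hat t_kE_k^2\bigr).
\]
Both $\norm{q_k}$ and $\beta\norm{q_{k-1}}$ are at most $(1-\beta)E_k$. Hence, by \eqref{eq:that} and \eqref{eq:incr},
\[
\norm{\hx_k-\xi_k}\le\rho E_k,\qquad\norm{\hx_{k+1}-\xi_k}\le\rho E_k+\norm{\zeta_k}.
\]
It follows that $(\hx_{k+1}+\hx_k)^\top\xi_k\ge\norm{\xi_k}^2-\rho^2E_k^2-\norm{\zeta_k}\norm{\xi_k}$. Summing, and using $Q_N\ge0$ and $Q_0=\Os(\alpha^2)$, we get
\[
\sum_{k<N}\hat t_k\norm{\xi_k}^2\le\rho^2\sum_{k<N}\hat t_kE_k^2+\Os(\alpha).
\]
Finally $s_k\le\hat t_kE_k(\norm{\xi_k}+\rho E_k+\norm{\zeta_k})$. By Cauchy--Schwarz, $\sum_{k<N}s_k\le2\rho\sum_{k<N}\hat t_kE_k^2+\Os(\alpha^{1/2})$. The claim follows from \eqref{eq:facts} and $\tau_N\le T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
By Lemma~\ref{lem:basic}(c), $\Psi_k$ is bi-Lipschitz with constant $\Lambda$. It fixes the origin, since $V(0)=0$. By invariance of domain it maps the interior of $\Ball_{r_0}$ onto an open set, and it maps the boundary to points of norm at least $r_0/\Lambda$. Hence $\Psi_k(\Ball_{r_0})\supset\Ball_{r_0/\Lambda}$. A $\Lambda$-Lipschitz map multiplies volumes by at most $\Lambda^p$, so the image of $\nu$ under $\Psi_k$ dominates $c_0\Lambda^{-p}$ times Lebesgue measure on $\Ball_{r_0/\Lambda}$. By Condition~\ref{cond}, \eqref{eq:lln} and \eqref{eq:lambda},
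\[
K_k=\int V(\Psi_k)^\top V(\Psi_k)\,d\nu+O(\alpha^{1/2})\succeq(3\lambda-C\alpha^{1/2})I\succeq2\lambda I.\qedhere
\]
\end{proof}

\section{Discussion on the Role of Nonlinearity}

\paragraph{Does the Network Leave the Lazy Regime?}
Proposition~\ref{prop:linear} suggests that it must. For clipped gradient descent we can prove this and identify how flat the final minimum is. The proof is in Appendix~\ref{app:flat}.

\begin{thm}[Flattening and Tightness]\label{thm:flat}
Under Assumptions~\ref{as:h}--\ref{as:data}, suppose that $\nu$ has a density. Fix $\rho$, a clipping level $c$, and a width satisfying \eqref{eq:width} with $\beta=0$ and $D=\rho c/n$. For almost every $\eta\in(0,\rho/n]$, with probability at least $1-\delta$, clipped gradient descent converges to a global minimizer with
\[
\norm{H(W(\infty))}\le2/\eta .
\]
If in addition $\eta\ge4/\norm{H^\infty}$, then on the same event
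\[
\frac1m\sum_{r=1}^m\norm{w_r(\infty)-w_r(0)}^2\ge c_*,\qquad\sum_k\eta_kL(W(k))\ge c_*m,
\]
where $c_*>0$ depends only on $(h,\nu,\rho)$.
\end{thm}

So the neurons move by a constant however wide the network is, and \eqref{eq:budget} has the right order in $m$.

\paragraph{Why Degree Greater than One?}
The linear neuron $h(w,x)=w^\top x$ with linearly independent inputs satisfies all our assumptions except that $\ell=1$. If $\nu$ has a density and $\eta/b>2/\norm{H^\infty}$, then Proposition~\ref{prop:linear} shows that RMSProp-Norm fails on it almost surely, at every width. The condition $\ell>1$ therefore cannot be weakened to $\ell\ge1$.

\paragraph{What Is Not Covered?}
The proof needs a Lipschitz drift and bounded initial weights, so it does not apply to the ReLU network with Gaussian initialization studied in \cite{wdw}. It uses full gradients and a common step size for all parameters; coordinate-wise and mini-batch Adam are outside its scope. The exponent in \eqref{eq:width} depends on $\rho$ and on the neuron, hence on the input dimension, and we have not optimized it. Finally, our iteration bound is of order $1/\varepsilon$, and we do not claim a linear rate.

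\appendix

\section{Proof of Lemmas for Theorem~\ref{thm:main}}\label{app:pert}

Throughout this section Condition~\ref{cond} holds at iteration $N$. Recall $E_k=\sum_{j\le k}\beta^{k-j}\norm{e_j}$, and set
\[
V_k=V(w(k)),\qquad\pi(k)=\mu(k)-aV_kq_k,\qquad\chi_k=\sum_{j\le k}\beta^{k-j}\hat t_jE_j^2 .
\]
Bounds on quantities attached to a neuron hold uniformly in $r$.

\begin{lem}\label{lem:basic}
For $k<N$ the following hold.
\begin{enumerate}
\item[(a)] $E_k=O(\alpha)$ and $s_k=\Os(\alpha^2)$. The vectors $\xi_k,\xi_{k+1},\hx_k,\hx_{k+1},\zeta_k$ are $\Os(E_k)$. The increments $w(k+1)-w(k)$ and $\Psi_{k+1}-\Psi_k$ are $O(\hat t_kE_k)$.
\item[(b)] $\sum_{k<N}\hat t_kE_k^2\le\tau_N/(1-\sqrt\beta)^2$, and $\sum_{k<N}\chi_k=O(1)$.
\item[(c)] For $j\le N$ and $w,w'\in\Ball_R$, we have $\Lambda^{-1}\norm{w-w'}\le\norm{\Psi_j(w)-\Psi_j(w')}\le\Lambda\norm{w-w'}$.
\item[(d)] $\pi(k)=O(\chi_k)$, and for every $v\in\R^n$,
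\begin{equation}\label{eq:taylor}
-a(V_{k+1}-V_k)v=t_kB(w(k))[v,q_k]+O(\chi_k\norm v).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(a) The vectors $e_k$, $q_k$, $\beta q_{k-1}$ and $\mu(k)$ are $O(E_k)$, and $t_k=O(\hat t_k)$. Hence $w(k+1)-w(k)=O(\hat t_kE_k)$ and $e_{k+1}=O(E_k)$. The bounds on $\xi$, $\hx$, $\zeta$ and $s_k$ follow from $K_k,K_{k+1}\succeq\lambda I$. Since $\norm{\hx_{k+1}}\le1$, the increment of $\Psi_k$ is $O(\hat t_kE_k)$.

(b) By \eqref{eq:that}, $\hat t_k^{1/2}E_k\le\sum_{j\le k}\beta^{(k-j)/2}\,\hat t_j^{1/2}\norm{e_j}$. Young's convolution inequality gives the first bound, and the second follows by summing a geometric series.

(c) Step $k$ of \eqref{eq:drift} multiplies distances by a factor in $[1-C_2s_k,1+C_2s_k]$. Also $C_2s_k\le\frac12$ and $\sum_{k<N}s_k\le S$.

(d) We have $\pi(0)=0$ and $\pi(k+1)=\beta\pi(k)-\beta a(V_{k+1}-V_k)q_k$. Therefore
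\begin{equation}\label{eq:pi}
\pi(k)=-\sum_{j<k}\beta^{k-j}a(V_{j+1}-V_j)q_j=O(\chi_k).
\end{equation}
It follows that
\begin{equation}\label{eq:step}
w(k+1)-w(k)=-t_k\,aV_kq_k-t_k\pi(k)=-t_k\,aV_kq_k+O(\chi_k).
\end{equation}
Expanding $V$ to first order and using $a^2=1$ gives \eqref{eq:taylor}.
\end{proof}

The defect is of second order in the residual. The next lemma gains a further small factor from the cancellation between the two signs. Let
\[
\theta=\alpha+\max_{k\le N}|w(k)-\psi(k)|\le2\alpha^{1/2}.
\]

\begin{lem}\label{lem:defect}
$\sum_{k<N}\norm{\zeta_k}=\Os(\theta)$.
\end{lem}

\begin{proof}
Let $F$ be a function on $\Ball_{R'}\times\Ball_{R'}$ whose norm and Lipschitz constant are at most $A$. By Lemma~\ref{lem:basic}(c), the bound \eqref{eq:lln} applies to $F(\Psi_k,\Psi_j)/(CA)$. Replacing $\psi$ by $w$ then gives
\begin{equation}\label{eq:parity}
\av{aF(w(k),w(j))}=O(A\theta)\qquad(j,k\le N).
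\end{equation}
From $K_k\xi_k=e_k$ and the definition of $\zeta_k$,
\begin{equation}\label{eq:zeta}
K_k\zeta_k=(e_{k+1}-e_k+t_kK_kq_k)-(K_{k+1}-K_k)\xi_{k+1}.
\end{equation}

Expand $V^\top V$ to first order and use \eqref{eq:step}. The leading term of $K_{k+1}-K_k$ has the form \eqref{eq:parity} with $A=O(t_kE_k)$. Thus $K_{k+1}-K_k=O(\theta t_kE_k+\chi_k)$, and the last term of \eqref{eq:zeta} is $\Os(\theta\chi_k)$.

Next expand $\phi$ to second order. By \eqref{eq:step},
\[
e_{k+1}-e_k+t_kK_kq_k=-t_k\av{aV_k^\top\pi(k)}+\tfrac12t_k^2\av{a\nabla^2\phi(w(k))[V_kq_k,V_kq_k]}+O(\alpha\chi_k).
\]
The second term on the right is $O(\theta\chi_k)$ by \eqref{eq:parity}. For the first, \eqref{eq:pi}, \eqref{eq:taylor} and \eqref{eq:parity} give
\[
\av{aV_k^\top\pi(k)}=\sum_{j<k}\beta^{k-j}\Bigl(t_j\av{aV_k^\top B(w(j))[q_j,q_j]}+O(\alpha\chi_j)\Bigr)=O\Bigl(\theta\sum_{j<k}\beta^{k-j}\chi_j\Bigr).
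\]
Hence $\zeta_k=\Os(\theta\sum_{j\le k}\beta^{k-j}\chi_j)$. Sum over $k$ and use Lemma~\ref{lem:basic}(b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Remove the oscillation by setting $z(k)=\hat w(k)-aV_k\hx_k$. Then $z(k)=w(k)+\Os(\alpha)$ for $k\le N$. By \eqref{eq:incr} and \eqref{eq:taylor},
\begin{equation}\label{eq:slow}
\begin{aligned}
z(k+1)-z(k)&=-aV_k\zeta_k-a(V_{k+1}-V_k)\hx_{k+1}\\
&=-aV_k\zeta_k+t_kB(w(k))[\hx_{k+1},q_k]+\Os(\alpha\chi_k).
\end{aligned}
\end{equation}
In particular these increments are $O(\norm{\zeta_k}+s_k+\chi_k)$, and their sum is bounded independently of $N$.

Let $\Delta(k)=z(k)-\psi(k)$. Then $\Delta(0)=\Os(\alpha)$. Subtracting \eqref{eq:drift} from \eqref{eq:slow} gives
\begin{equation}\label{eq:Delta}
\Delta(k+1)=\Delta(k)-aV_k\zeta_k+O\bigl(s_k\norm{\Delta(k)}\bigr)+\Os\bigl(\alpha(s_k+\chi_k)\bigr).
\end{equation}
By Gr\"onwall's inequality, $\sum s_k\le S$ and Lemma~\ref{lem:defect},
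\begin{equation}\label{eq:sup}
\max_r\max_{k\le N}\norm{\Delta_r(k)}=\Os(\theta).
\end{equation}

It remains to prove $\theta=\Os(\alpha^{3/4})$. The point is that $\Delta(k)$ is almost orthogonal, on average over the neurons, to the error $aV_k\zeta_k$. Indeed, since $\norm{w(k)-\psi(k)}^2\le\alpha$, Taylor's formula gives
\[
\av{aV_k^\top\Delta(k)}=\av{a\phi(w(k))}-\av{a\phi(\psi(k))}+\Os(\alpha)=\Os(\alpha).
\]
Here the first average equals $e_k+y/\sqrt{mn}=O(\alpha)$, and the second is $O(\alpha)$ by \eqref{eq:lln}. Now square \eqref{eq:Delta} and average over $r$. Using $\zeta_k=\Os(\alpha)$ and $\Delta(k)=\Os(\alpha^{1/2})$, we find
\[
|\Delta(k+1)|^2\le(1+Cs_k)|\Delta(k)|^2+\Os\bigl(\alpha\norm{\zeta_k}+\alpha^{3/2}(s_k+\chi_k)\bigr).
\]
By Lemma~\ref{lem:defect}, $\sum\norm{\zeta_k}=\Os(\alpha^{1/2})$. Gr\"onwall's inequality gives $|\Delta(k)|^2=\Os(\alpha^{3/2})$ for $k\le N$. Hence $\theta=\Os(\alpha^{3/4})$, and \eqref{eq:sup} completes the proof.
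\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
For the inner product associated with $|\cdot|$, the gradient of $\frac12\norm e^2$ at $W(k)$ is $\Gamma_k=aV_ke_k$. On the convex set $(\Ball_{R'})^m$, both $e$ and this gradient are $C$-Lipschitz with respect to $|\cdot|$. Steps have length at most $\gamma$, so $|\Gamma_N-\Gamma_j|\le C\gamma(N-j)$. Averaging with the momentum weights gives
\[
\Bigl|\Gamma_N-\frac{\mu(N)}{1-\beta^{N+1}}\Bigr|\le C\gamma,\qquad\text{and hence}\qquad\av{\Gamma_N^\top\mu(N)}\ge|\mu(N)|\,(|\Gamma_N|-2C\gamma).
\]
By the descent lemma and $t_N|\mu(N)|\le\gamma$, there is a constant $C'$ with
\[
\tfrac12\norm{e_{N+1}}^2-\tfrac12\norm{e_N}^2\le-t_N|\mu(N)|\,(|\Gamma_N|-C'\gamma).
\]
If $|\Gamma_N|\ge C'\gamma$, the residual does not increase. Otherwise $\lambda\norm{e_N}^2\le e_N^\top K_Ne_N=|\Gamma_N|^2\le(C'\gamma)^2$, and so $\norm{e_{N+1}}\le\norm{e_N}+C\gamma=O(\gamma/\sqrt\lambda)$.
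\end{proof}

\section{Proof for Theorem~\ref{thm:flat}}\label{app:flat}

Convergence to zero loss is part of Theorem~\ref{thm:adam}. We use the standard argument that unstable fixed points are avoided almost surely. Fix one of the finitely many sign vectors. The update is $\Phi(W)=W-\eta U(W)$, where the clipped gradient $U$ is locally Lipschitz and does not depend on $\eta$. At each point where the derivative $U'(W)$ exists, $\det(I-\eta U'(W))$ vanishes for finitely many $\eta$. By the theorems of Rademacher and Fubini, for almost every $\eta$ the Jacobian of $\Phi$ is nonzero almost everywhere. For such $\eta$, the area formula shows that preimages of null sets under $\Phi$ are null.

Let $L(W^*)=0$ and $\eta\norm{H(W^*)}>2$. Near $W^*$ there is no clipping, and $\Phi$ is $C^1$ with derivative $A=I-\eta\nabla^2L(W^*)$ at $W^*$. The Hessian is positive semidefinite and has the same nonzero eigenvalues as $H(W^*)$. Let $X\ne\{0\}$ be the span of the eigenvectors of $A$ with eigenvalue below $-1$. For some $\iota>0$, the matrix $A$ expands $X$ by at least $1+4\iota$, and it does not expand $X^\perp$. Choose a closed ball about $W^*$ on which $\Phi-A$ is $\iota$-Lipschitz.

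Suppose that two orbits stay in this ball, and that their difference $(z_1,z_2)\in X\oplus X^\perp$ satisfies $\norm{z_1}\ge\norm{z_2}$ at some time. One step later it satisfies
\[
\norm{z_1'}\ge(1+2\iota)\norm{z_1}\ge\norm{z_2'}.
\]
Iterating, boundedness forces $z_1=0$. So the closed set of points whose orbit stays in the ball meets each translate of $X$ at most once, and is null. The interiors of countably many such balls cover all the points $W^*$ in question. Taking preimages under the iterates of $\Phi$, the initializations that converge to one of these points form a null set. Since $\nu$ has a density, the first claim follows.

Now let $\eta\ge4/\norm{H^\infty}$. Then
\[
\norm{H^\infty}-\norm{H(W(\infty))}\ge2/\eta\ge2n/\rho .
\]
By \eqref{eq:lln}, $K_0=H^\infty/n+O(\alpha)$. The matrix $H(W)/n$ is $C$-Lipschitz with respect to $|\cdot|$ on $(\Ball_{R'})^m$, so $|w(\infty)-w(0)|\ge1/C$. This is the second claim. On the other hand, Condition~\ref{cond} and Lemma~\ref{lem:length} give
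\[
|w(\infty)-w(0)|\le\alpha^{1/2}+C\sum_ks_k\le C\tau_\infty+\Os(\alpha^{1/2}).
\]
Hence $\tau_\infty$ is bounded below by a positive constant. Since $\beta=0$, we have $\sum_k\eta_kL(W(k))=m\tau_\infty/2$, which proves the last claim. \qed

\section{Technical Lemmas}

\begin{lem}\label{lem:init}
With probability at least $1-\delta$, we have $\norm{e_0}^2\le C/(m\delta)$, and the two left sides in \eqref{eq:lln} are at most $Cm^{-1/(p+2)}/\delta$, simultaneously for all $F$ that are bounded by $1$ and $1$-Lipschitz.
\end{lem}

\begin{proof}
The signs are independent and centered, so $\mathbb E\norm{e_0}^2\le C/m$. Partition $\Ball_R$ into $J\le Cs^{-p}$ cells of diameter at most $s=m^{-1/(p+2)}$. Replacing $F$ on each cell by one of its values there changes each left side by at most $2s$. What remains is at most
\[
\sum_{\text{cells }A}\Bigl(\bigl|\av{a\mathbf 1_A(w(0))}\bigr|+\bigl|\av{\mathbf 1_A(w(0))}-\nu(A)\bigr|\Bigr).
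\]
This does not depend on $F$, and its expectation is at most $2\sum_A\sqrt{\nu(A)/m}\le2\sqrt{J/m}\le Cs$. Apply Markov's inequality twice.
\end{proof}

\begin{lem}\label{lem:small}
For each $r\in(0,R]$ there is $C$, depending only on $(h,R,r)$, such that
\[
\int_{\Ball_r}V(w)^\top V(w)\,dw\succeq\kappa^{-C}I .
\]
\end{lem}

\begin{proof}
Let $v$ be a unit vector. Since $\int\norm{Vv}^2d\nu\ge\lambda_0/n$, there are $w^*\in\Ball_R$ and a unit vector $u$ such that $g(t)=u^\top V(tw^*)v$ satisfies $g(1)\ge\kappa^{-1/2}$. Let $J=[0,r/(2R)]$. We claim that $\max_J|g|\ge\kappa^{-C}$.

If $P=I$, this follows from $g(t)=t^{\ell-1}g(1)$. If $h$ is analytic, then by compactness $g$ extends holomorphically to a complex rectangle $\Omega$ around $[0,1]$, with $|g|\le C$ there. Both $\Omega$ and this bound depend only on $(h,R)$, because $n^{-1/2}\sum_i|v_i|\le1$. Let $\omega>0$ be the harmonic measure of $J$ in $\Omega\setminus J$, seen from the point $1$. The maximum principle for the subharmonic function $\log|g|$ gives $|g(1)|\le C^{1-\omega}(\max_J|g|)^\omega$, which proves the claim.

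Thus $\norm{Vv}\ge\kappa^{-C}$ at some point of $\Ball_{r/2}$. Since $V$ is $C$-Lipschitz on $\Ball_R$, half of this bound persists on a ball of radius $\kappa^{-C'}$ inside $\Ball_r$. Integrating over that ball proves the lemma.
\end{proof}

\end{document}
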